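# A backtracking proximal-type method for weak vector variational inequality problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study monotone hemicontinuous weak vector variational inequalities in reflexive Banach spaces when it is not known which scalarizations are solvable. We propose a Bregman proximal-type method that takes a nearly shortest step and retreats to the preceding point if that step is too long. Under a compactness condition on the operator values, automatic for finitely many criteria, it converges in norm whenever a solution exists. The kernel is Fréchet differentiable, totally convex and cofinite, and its gradient need not be weakly continuous. If also each scalarization has at most one solution, the iteration of Pu, Wang and Chen can itself be steered to converge in norm. Without uniqueness, no rule reading finitely many digits of the data per step makes that iteration always converge to a solution, even weakly. Finally, in a separable reflexive space, Borel methods for all continuous families of problems exist exactly when every bounded operator into the ordered space satisfies the compactness condition.

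**MSC:** 90C29; 65K15; 47J20; 03E15

**Keywords:** vector variational inequality; proximal-type method; Bregman distance; backtracking; strong convergence

## 1 Introduction

The proximal point algorithm of Martinet [1] and Rockafellar [2] seeks a zero of a maximal monotone operator $A$ on a Hilbert space through the iteration $x_{k+1}=(I+c_kA)^{-1}x_k$. If a zero exists and $\inf c_k>0$, the iterates converge weakly, but not always in norm [3]. Burachik and Scheimberg [4] carried the algorithm to Banach spaces by means of Bregman distances. There, and in later work such as [5], convergence of the whole sequence rests on an extra assumption, typically weak continuity of the gradient of the kernel. Norm convergence can be obtained by regularization [6] or by additional projections [7, 8]. These results require the given scalar problem to be solvable.

Vector variational inequalities go back to Giannessi [9]. A point is a weak solution exactly when it solves the scalarized problem for some weight, but most weights may give unsolvable problems. Existing methods avoid this difficulty by assumption. Bonnel, Iusem and Svaiter [10] impose a completeness condition in vector optimization. Chen [11] and Bianchi, Konnov and Pini [12] use asymptotic or coercivity conditions in finite dimensions. Iusem and Mohebbi [13] assume a solution of the dual problem, which in our setting solves all scalarizations at once.

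The closest work is that of Pu, Wang and Chen [14]. With the normal term read as in their proofs, their iteration is

$$0\in T(x_{k+1})^*\lambda_k+N_{X_0}(x_{k+1})+\varepsilon_k\big(\nabla f(x_{k+1})-\nabla f(x_k)\big),\tag{1.1}$$

with weights $\lambda_k$ and parameters $\varepsilon_k\in(0,\varepsilon]$. Their main result [14, Theorem 3.4] asserts weak convergence to a solution. It assumes, among other things, a nonempty bounded solution set, an asymptotic cone condition, a feasible set with interior points, and weak-to-weak continuity of $\nabla f$. The proof of their Theorem 3.2 treats one solution of the vector problem as a solution of every scalarization. This step is not valid, and Proposition 3.1 below shows that the conclusion can fail for any prescribed weights.

We repair and strengthen that theorem. With adaptive weights, vanishing parameters and a backtracking rule, we obtain norm convergence from the mere existence of a solution (Theorem 3.4). Apart from nonemptiness, none of the assumptions just listed is needed, and errors need not be summable. We add one compactness condition, (H), which always holds for finitely many criteria or for a single fixed weight. If each scalarization has at most one solution, we also obtain norm convergence of (1.1) itself (Theorem 3.5). We then show that in general neither backtracking nor (H) can be dispensed with (Theorems 3.6 and 3.7).

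Several ideas are borrowed. Choosing a shortest step parallels multiobjective steepest descent [15], and Lemma 2.3 adapts Browder's regularization argument [6]. The proof that each stored point is revised only finitely often is modelled on finite injury arguments [16]. Coding by trees is a standard tool of descriptive set theory [17].

Section 2 collects definitions and lemmas. Section 3 contains the method, its analysis and the two necessity results. Section 4 concludes.

## 2 Preliminaries

Let $X$ be a real reflexive Banach space and $X_0\subset X$ a nonempty closed convex set. Let $Y$ be a real Banach space and $C\ne Y$ a closed convex cone in $Y$ with $e\in\operatorname{int}C$. The set of weights

$$C^0=\{\lambda\in Y^*:\lambda\ge0\text{ on }C,\ \langle\lambda,e\rangle=1\}$$

is nonempty, convex, bounded and weak* compact. For $T:X_0\to L(X,Y)$ we seek $\bar x\in X_0$ such that

$$\text{(WVVI)}\qquad T(\bar x)(x-\bar x)\notin-\operatorname{int}C\quad\forall x\in X_0.$$

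Its solution set is $\bar X$. Put $T_\lambda(x)=T(x)^*\lambda$, and let $\bar X_\lambda$ be the set of $\bar x\in X_0$ with $\langle T_\lambda(\bar x),x-\bar x\rangle\ge0$ for all $x\in X_0$. Separating $T(\bar x)(X_0-\bar x)$ from $-\operatorname{int}C$ gives $\bar X=\bigcup_{\lambda\in C^0}\bar X_\lambda$.

Throughout, $T$ is *$C$-monotone*, that is, $(T(x)-T(y))(x-y)\in C$ for $x,y\in X_0$. It is also *hemicontinuous*, that is, each $T_\lambda$ is weakly continuous on line segments.

**Lemma 2.1** [18, Chapter III] *Let $F:X_0\to X^*$ be monotone and hemicontinuous. A point $z\in X_0$ satisfies $\langle F(z),x-z\rangle\ge0$ for all $x\in X_0$ if and only if $\langle F(x),x-z\rangle\ge0$ for all $x\in X_0$. Such a point exists if $X_0$ is bounded.*

Fix a nonempty weak* closed set $\Lambda\subset C^0$ of admissible weights, and put $S=\bigcup_{\lambda\in\Lambda}\bar X_\lambda$. The main case is $\Lambda=C^0$, where $S=\bar X$. Our compactness condition is

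**(H)** $T(x)^*\Lambda$ is norm compact in $X^*$ for every $x\in X_0$.

It holds if $X$ or $Y$ is finite-dimensional, if each $T(x)$ is compact, or if $\Lambda$ is norm compact.

**Definition 2.1** Let $f$ be convex and Fréchet differentiable on an open convex set containing $X_0$, and put $B_f(x,u)=f(x)-f(u)-\langle\nabla f(u),x-u\rangle$. We call $f$ a *kernel* if:

- (F1) for each $\xi\in X^*$, $f(x)-\langle\xi,x\rangle\to\infty$ as $\|x\|\to\infty$ in $X_0$ (cofiniteness);
- (F2) for $x_k,x\in X_0$, $B_f(x_k,x)\to0$ implies $x_k\to x$ (total convexity).

Every reflexive space has an equivalent norm which, together with its dual norm, is locally uniformly convex [19, Chapter VII]. For such a norm, $\frac12\|\cdot\|^2$ is a kernel. From now on $f$ is a kernel. Its gradient is norm continuous, and

$$B_f(x,u)=B_f(x,w)+B_f(w,u)+\langle\nabla f(w)-\nabla f(u),x-w\rangle.\tag{2.1}$$

Given $u\in X_0$, (F1) and convexity give $R>0$ with $B_f(x,u)\ge\|x-u\|/R-1$ on $X_0$. Hence, by (2.1),

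$$B_f(x,u')\ge\big(R^{-1}-\|\nabla f(u')-\nabla f(u)\|\big)\|x-u\|-1\quad\forall x,u'\in X_0.\tag{2.2}$$

**Lemma 2.2** *Let $u_k,w_k\in X_0$, $u_k\to u$ and $\limsup B_f(w_k,u_k)\le M<\infty$. Then $\{w_k\}$ is bounded and $\limsup B_f(w_k,u)\le M$. If also $w_k\rightharpoonup z$ and $B_f(z,u)\ge M$, then $w_k\to z$.*

*Proof* Boundedness follows from (2.2), and then (2.1) gives $B_f(w_k,u_k)-B_f(w_k,u)\to0$. Under the additional assumptions,

$$B_f(w_k,z)=B_f(w_k,u)-B_f(z,u)-\langle\nabla f(z)-\nabla f(u),w_k-z\rangle$$

has nonpositive upper limit, so (F2) applies. □

**Definition 2.2** Let $\mu\in C^0$, $\varepsilon>0$ and $\delta\ge0$. A point $w\in X_0$ is a *$\delta$-proximal point* of $u\in X_0$ for $(\mu,\varepsilon)$ if

$$\langle T_\mu(w)+\varepsilon(\nabla f(w)-\nabla f(u)),x-w\rangle\ge-\varepsilon\delta\|x-w\|\quad\forall x\in X_0.\tag{2.3}$$

For $\delta=0$ this is a step of (1.1), and we call $w$ *exact*.

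**Lemma 2.3** *Let $u_k\to u$, $\varepsilon_k\to0$, $\delta_k\to0$ and $\mu_k\in\Lambda$. Let $w_k$ be a $\delta_k$-proximal point of $u_k$ for $(\mu_k,\varepsilon_k)$.*

(a) *If $y\in\bar X_\lambda$ and $\|\mu_k-\lambda\|=o(\varepsilon_k)$, then $\limsup B_f(w_k,u_k)\le B_f(y,u)$.*

(b) *If (H) holds and $w_k\rightharpoonup z$, then $z\in\bar X_\lambda$ for every weak\* cluster point $\lambda$ of $\{\mu_k\}$. In particular, $z\in S$.*

*Proof* (a) By monotonicity and $y\in\bar X_\lambda$,

$$\langle T_{\mu_k}(w_k),y-w_k\rangle\le\langle T_{\mu_k}(y),y-w_k\rangle\le\|\mu_k-\lambda\|\,\|T(y)\|\,\|y-w_k\|.$$

Taking $x=y$ in (2.3) and using (2.1), we get

$$B_f(w_k,u_k)\le B_f(y,u_k)+\gamma_k\|y-w_k\|,\qquad\gamma_k=\delta_k+\|T(y)\|\,\|\mu_k-\lambda\|/\varepsilon_k\to0.$$

By (2.2), $\{w_k\}$ is bounded, and the claim follows.

(b) Fix $x\in X_0$. Since $T_{\mu_k}+\varepsilon_k\nabla f$ is monotone, (2.3) gives

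$$\langle T_{\mu_k}(x)+\varepsilon_k(\nabla f(x)-\nabla f(u_k)),x-w_k\rangle\ge-\varepsilon_k\delta_k\|x-w_k\|.$$

Thus $\liminf\langle T_{\mu_k}(x),x-w_k\rangle\ge0$. By (H), $\langle T_{\mu_k}(x),w_k-z\rangle\to0$. Hence $\liminf\langle\mu_k,T(x)(x-z)\rangle\ge0$, so $\langle T_\lambda(x),x-z\rangle\ge0$. Now apply Lemma 2.1. □

Our examples use two maps, the second a variant of Fischer's function [20]:

$$G(\theta,w)=\big(j^{-2}(w_j-\theta)\big)_{j\ge1}\quad(w\in\ell^2),\qquad G_0(\theta,s)=s+\sqrt{s^2+\theta^2}\quad(s\in\mathbb R).$$

Here $\theta\in\mathbb R$. Note that $G$ vanishes only at $(0,0)$, and $G_0$ vanishes exactly when $\theta=0$ and $s\le0$.

**Lemma 2.4** *Both $\Gamma=G$ and $\Gamma=G_0$ satisfy $\langle\Gamma(\theta,w)-\Gamma(\theta',w'),w-w'\rangle\ge-(\theta-\theta')^2$.*

*Proof* For $G$, use $a^2-ab\ge-b^2/4$ in each coordinate and $\sum j^{-2}<4$. Away from the origin, $(\partial_\theta G_0)^2\le2\partial_sG_0$, and therefore $a(a\,\partial_sG_0+b\,\partial_\theta G_0)\ge-b^2/2$ for all real $a,b$. Integrate along the segment joining the two arguments. □

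We say that a problem has *property (P)* if $T$ is continuous and $C$-monotone, $\operatorname{int}X_0\ne\emptyset$, $\bar X$ is nonempty and bounded, and each nonzero recession direction $d$ of $X_0$ satisfies $T(x)d\in\operatorname{int}C$ for some $x\in X_0$. The last requirement is the asymptotic cone condition of [14]. For Hilbert spaces $X,Y$ and $f=\frac12\|\cdot\|^2$, property (P) gives all hypotheses of [14, Theorem 3.4].

**Definition 2.3** A *continuous family* consists of a compact zero-dimensional metric space $P$, a set $X_0$ as above, and $C$-monotone maps $T_p:X_0\to L(X,Y)$, $p\in P$, such that $(p,x)\mapsto T_p(x)$ is norm continuous.

One may regard $p$ as a stream of digits encoding the data. A procedure that reads finitely many digits before each decision produces iterates that are continuous in $p$. Borel iterates allow in addition countable infima, exact comparisons and limits within each step.

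## 3 Main results

We first show that the weights cannot be prescribed.

**Proposition 3.1** *Let $X=X_0=\ell^2$, $C=\mathbb R^2_+$, $e=(1,1)$ and $f=\frac12\|\cdot\|^2$. For $\tau\in[0,1]$, the map $T(w)=(G(1-\tau,w),G(-\tau,w))$ has property (P), and $\bar X=\{0\}$. Fix $x_0\ne0$, weights $(t_k,1-t_k)$ and parameters $\varepsilon_k\in(0,\varepsilon]$. For all but countably many $\tau$, the sequence (1.1) neither reaches $0$ nor converges weakly to $0$.*

*Proof* The weight $(t,1-t)$ gives the monotone operator $G(t-\tau,\cdot)$, so $\bar X=\{0\}$. For $d\ne0$, both components of $T(sd)d$ are positive for large $s$. This proves (P).

The first coordinate of (1.1) obeys $x_{k+1,1}=(\varepsilon_kx_{k,1}+t_k-\tau)/(1+\varepsilon_k)$. Thus $x_{k,1}=\alpha_k-\beta_k\tau$, where $\alpha_k,\beta_k$ do not depend on $\tau$ and $\beta_k=1-\prod_{i<k}\varepsilon_i/(1+\varepsilon_i)$. We have $\beta_k>0$ for $k\ge1$ and $\beta_k\to1$. So each $x_{k,1}$ with $k\ge1$ vanishes for at most one $\tau$, and $x_{k,1}\to0$ for at most one $\tau$. □

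Choose sequences $\varepsilon_k>0$ and $\delta_k,\eta_k\ge0$ tending to zero, and numbers $r_n>0$ with $\sum_{n\ge1}r_n<\infty$. Choose nonempty sets $\Lambda_k\subset\Lambda$ such that

$$\operatorname{dist}(\lambda,\Lambda_k)=o(\varepsilon_k)\quad\text{for each }\lambda\in\Lambda.$$

We require $\eta_k>0$ unless $\Lambda_k$ is finite. The backtracking proximal-type method (BPTM) maintains a finite list of points.

**Step (1)** Take $x_0\in X_0$, start with the list $(u^0)=(x_0)$, and set $k=0$.

**Step (2)** Let $(u^0,\dots,u^{n_k})$ be the current list, and put $x_k=u^{n_k}$. For each $\mu\in\Lambda_k$, take a $\delta_k$-proximal point $z^\mu$ of $x_k$ for $(\mu,\varepsilon_k)$. Choose $\lambda_k\in\Lambda_k$ so that $z_k=z^{\lambda_k}$ satisfies

$$B_f(z_k,x_k)\le\inf_{\mu\in\Lambda_k}B_f(z^\mu,x_k)+\eta_k.\tag{3.1}$$

**Step (3)** If $n_k=0$ or $\|z_k-x_k\|\le r_{n_k}$, append $z_k$ to the list. If $n_k\ge1$ and $\|z_k-x_k\|>2r_{n_k}$, delete the last entry. In the remaining case, do either. Increase $k$ by one and return to Step (2).

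**Remark 3.1** One may always take $\Lambda_k=\Lambda$. If $\Lambda$ is norm compact, one may take a finite $\varepsilon_k^2$-net. Each iteration then consists of finitely many approximate scalar proximal steps. No solvable weight, Lipschitz constant or bound on the solutions has to be known.

**Theorem 3.1** *Every $u\in X_0$ has a unique exact proximal point for every $(\mu,\varepsilon)$. In particular, BPTM is well defined.*

*Proof* The operator $F=T_\mu+\varepsilon(\nabla f-\nabla f(u))$ is hemicontinuous, and strictly monotone by (F2). By (F1), there is $R>0$ such that

$$\langle F(x),x-u\rangle\ge\langle T_\mu(u),x-u\rangle+\varepsilon B_f(x,u)>0$$

whenever $x\in X_0$ and $\|x-u\|\ge R$. Lemma 2.1 gives a solution $w$ of the variational inequality for $F$ on $\{x\in X_0:\|x-u\|\le R\}$. Testing with $u$ shows that $\|w-u\|<R$. Hence $w$ is a solution on $X_0$, and it is unique by strict monotonicity. □

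**Theorem 3.2** *Suppose that $S\ne\emptyset$ and that $x_k\to u$ along an infinite index set $\mathcal N$. Then $\{z_k\}_{k\in\mathcal N}$ is bounded, and*

$$\limsup_{k\in\mathcal N}B_f(z_k,x_k)\le m(u):=\inf_{y\in S}B_f(y,u).$$

*Proof* Let $y\in\bar X_\lambda$ with $\lambda\in\Lambda$, and choose $\mu_k\in\Lambda_k$ with $\|\mu_k-\lambda\|=o(\varepsilon_k)$. By (3.1) and Lemma 2.3(a), the upper limit is at most $B_f(y,u)$. Take the infimum over $y$ and apply Lemma 2.2. □

**Theorem 3.3** *Assume (H) and the hypotheses of Theorem 3.2. Then a subsequence of $\{z_k\}_{k\in\mathcal N}$ converges in norm to a point of $S$. If $u\in S$, then $z_k\to u$ along $\mathcal N$.*

*Proof* By Theorem 3.2, a subsequence converges weakly to some $z$. Lemma 2.3(b) gives $z\in S$, so $B_f(z,u)\ge m(u)$. By Lemma 2.2, the subsequence converges in norm. If $u\in S$, then $m(u)=0$, and Lemma 2.2 and (F2) give $z_k\to u$. □

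We can now prove the main result.

**Theorem 3.4** *Let $T$ be $C$-monotone and hemicontinuous, let $f$ be a kernel, and assume (H). Every run of BPTM has the following properties.*

(a) *If $S\ne\emptyset$, then $x_k$ and $z_k$ converge in norm to the same point $\bar x\in S$. Moreover, $\bar x\in\bar X_\lambda$ for every weak\* cluster point $\lambda$ of $\{\lambda_k\}$.*

(b) *If $S=\emptyset$, then $\{x_k\}$ is unbounded.*

*In particular, for $\Lambda=C^0$ the method converges in norm to a solution of (WVVI) if and only if a solution exists.*

*Proof* Suppose first that $n_k\to\infty$. Each entry $u^n$ is then eventually equal to a fixed point $\bar u^n$. Step (3) gives $\|\bar u^{n+1}-\bar u^n\|\le2r_n$ for $n\ge1$, so $\bar u^n$ converges to some $\bar x\in X_0$. For each $n\ge1$ and all large $k$,

$$\|x_k-\bar u^n\|\le2\sum_{i\ge n}r_i.$$

Hence $x_k\to\bar x$. Infinitely many steps append a point, and at those steps $z_k=x_{k+1}$. Lemma 2.3(b), applied along them, gives $\bar x\in S$. Theorem 3.3 now shows that the whole sequence $z_k$ tends to $\bar x$. The assertion about the weights follows from Lemma 2.3(b).

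Suppose next that $n=\liminf n_k<\infty$. Choose $k_0$ with $n_k\ge n$ for all $k\ge k_0$. The entry $u^n$ is never deleted after time $k_0$. Thus $x_k$ is constant on the infinite set

$$\mathcal N=\{k\ge k_0:n_k=n\},$$

and $z_k$ is appended at every $k\in\mathcal N$. This point must later be deleted, because the list returns to level $n$. If that happens at iteration $k'>k$, then

$$x_{k'}=z_k,\qquad\|z_{k'}-x_{k'}\|>r_{n+1}.\tag{3.2}$$

Assume that $S\ne\emptyset$. By Theorem 3.3, $z_k\to z\in S$ along a subsequence of $\mathcal N$. Along the corresponding indices $k'$ we have $x_{k'}\to z\in S$. The second assertion of Theorem 3.3 gives $z_{k'}\to z$, contradicting (3.2). So $n_k\to\infty$, which proves (a).

If $S=\emptyset$, the first case is impossible. By Lemma 2.3(b), the points $x_{k+1}=z_k$, $k\in\mathcal N$, have no bounded subsequence. This proves (b). □

When $\delta_k=0$ and $S\ne\emptyset$, the surviving points $\bar u^n$ form a trajectory of (1.1) of finite length. Under a uniqueness assumption, a convergent trajectory of (1.1) can be produced without ever withdrawing a point.

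**Theorem 3.5** *Assume the hypotheses of Theorem 3.4(a), and suppose that each $\bar X_\lambda$, $\lambda\in\Lambda$, has at most one point. Let $\{x_j\}$ be a run of BPTM, and let $\hat x_0\in X_0$. Given $\hat x_k$, find $j>k$ and $\mu\in\Lambda_j$ such that the exact proximal point $w$ of $\hat x_k$ for $(\mu,\varepsilon_j)$ satisfies $\|w-x_j\|<2^{-k}$, and put $\hat x_{k+1}=w$. Such a pair always exists, and the trajectory $\{\hat x_k\}$ of (1.1) converges in norm to a point of $S$.*

*Proof* Let $x_j\to\bar x\in\bar X_\lambda$ with $\lambda\in\Lambda$, and choose $\mu_j\in\Lambda_j$ with $\|\mu_j-\lambda\|=o(\varepsilon_j)$. Fix $k$, and let $w_j$ be the exact proximal point of $\hat x_k$ for $(\mu_j,\varepsilon_j)$. Lemma 2.3(a) gives

$$\limsup_jB_f(w_j,\hat x_k)\le B_f(\bar x,\hat x_k).$$

So $\{w_j\}$ is bounded, and by Lemma 2.3(b) its weak cluster points lie in $\bar X_\lambda=\{\bar x\}$. Lemma 2.2 gives $w_j\to\bar x$. Hence every large $j$ passes the test. The selected indices satisfy $j>k$, so $\hat x_k\to\bar x$. □

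The next theorem shows that uniqueness cannot be weakened to boundedness, however the weights and parameters are adapted.

**Theorem 3.6** *Let $X$ be an infinite-dimensional separable Hilbert space, $C=\mathbb R^2_+$, $e=(1,1)$ and $f=\frac12\|\cdot\|^2$. There is a continuous family, all of whose members have property (P), for which the following holds. Let $x_k:P\to X_0$ be continuous maps such that each sequence $\{x_k(p)\}$ obeys (1.1) for $T_p$, with some weights and some positive parameters. Then, for some $p$, this sequence does not converge weakly to a solution.*

*Proof* **The family.** Let $\Delta\subset[0,1]$ be the ternary Cantor set and $\Sigma$ the set of nonempty finite binary words. For $\sigma\in\Sigma$, let $I_\sigma$ be the corresponding closed interval of length $3^{-|\sigma|}$. Put

$$b_\sigma(y)=\big(3^{-|\sigma|-1}-\operatorname{dist}(y,I_\sigma)\big)_+,\qquad\omega_\sigma=40^{-|\sigma|}.$$

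Then $\sum\omega_\sigma=1/19$. For $t\in\Delta$, we have $b_\sigma(t)>0$ exactly when $t\in I_\sigma$.

Write points of $\mathbb R\times\ell^2(\Sigma)$ as $v=(s,(v_\sigma))$, and set

$$V=\Big\{v:0\le s\le1,\ \sum v_\sigma^2\le4\Big\},\qquad g_\sigma(v)=v_\sigma-\frac{s-\pi_\sigma}{|\sigma|},$$

where $\pi_\sigma\in\{0,1\}$ is the parity of $|\sigma|$. On $V$ we have $|g_\sigma|\le3$. Identify $X$ with $\mathbb R\times\ell^2\times(\mathbb R\times\ell^2(\Sigma))$, and take $X_0=\mathbb R\times\ell^2\times V$.

A parameter $p$ consists of numbers $\kappa_\sigma\in\{0,1,\frac12,\frac13,\dots\}$ for $\sigma\in\Sigma$ and $\nu_n\in\{0,1\}$ for $n\ge1$. Put

$$Z_p=\Delta\setminus\bigcup_{\kappa_\sigma>0}I_\sigma,\qquad P=\{p:Z_p\ne\emptyset\}.$$

Emptiness of $Z_p$ is witnessed by finitely many positive $\kappa_\sigma$. Hence $P$ is closed in the product topology, and so is compact and zero-dimensional. Define

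$$\theta_p(y)=\tfrac12\operatorname{dist}(y,\Delta)+\sum_\sigma\omega_\sigma\kappa_\sigma b_\sigma(y),$$

$$F_p(y,w,v)=\Big(y,\ G(\theta_p(y),w),\ \sum_\sigma\nu_{|\sigma|}\omega_\sigma b_\sigma(y)^2g_\sigma(v)\nabla g_\sigma\Big),$$

and $T_p=(F_p-(1,0,0),F_p)$. These maps are jointly continuous in $p$ and $x$.

The Lipschitz constant of $\theta_p$ is below $2^{-1/2}$, each $b_\sigma$ is $1$-Lipschitz, and

$$(\beta^2g-\beta'^2g')(g-g')=(\beta g-\beta'g')^2-gg'(\beta-\beta')^2.$$

Together with Lemma 2.4, this gives

$$\langle F_p(x)-F_p(x'),x-x'\rangle\ge\big(1-\tfrac12-\tfrac9{19}\big)(y-y')^2\ge0.$$

So $T_p$ is $C$-monotone.

The weight $(t,1-t)$ gives the operator $F_p-(t,0,0)$. Its solutions are the points with $y=t\in Z_p$ and $w=0$ for which $v$ minimizes $\sum\nu_{|\sigma|}\omega_\sigma b_\sigma(t)^2g_\sigma^2$ on $V$. Only one word of each length contributes, and $\sum n^{-2}<4$, so the minimum is zero. Thus the solution set is nonempty and bounded, and every solution satisfies

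$$y\in Z_p,\qquad g_\sigma(v)=0\ \text{ whenever }y\in I_\sigma\text{ and }\nu_{|\sigma|}=1.\tag{3.3}$$

A nonzero recession direction has the form $d=(d_1,d_2,0)$, and $\langle F_p(\cdot),d\rangle$ is unbounded above on $X_0$. This proves (P).

Suppose now that $x_k(p)=(y_k,w_k,v_k)$ converges weakly to a solution for every $p\in P$. Write $v_k=(s_k,(v_{k,\sigma}))$. We say that two parameters *agree up to level $n$* if they have the same $\kappa_\sigma$ for $|\sigma|\le n$ and the same $\nu_j$ for $j\le n$.

**Localization.** For $\alpha\in\{0,1\}$ and $k_0\ge0$, consider the closed set of all $p$ with

$$|s_k(p)-\alpha|\ge\tfrac13\quad\forall k\ge k_0.\tag{3.4}$$

These sets cover $P$. By Baire's theorem there are $\alpha,k_0,n_1$ and $p^1\in P$ such that (3.4) holds for all $p\in P$ agreeing with $p^1$ up to level $n_1$.

Choose a word $\rho$ of length $n_1$ with $I_\rho\cap Z_{p^1}\ne\emptyset$. Let $Q$ consist of those $p\in P$ that agree with $p^1$ up to level $n_1$ and satisfy:

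- $\kappa_\sigma=1$ for all words of length $n_1+1$ not extending $\rho$;
- $\nu_j=0$ for all $j>n_1$ whose parity is not $\alpha$.

The set $Q$ is nonempty and closed, and $Z_p\subset I_\rho$ for $p\in Q$. Let $I'$ be the closed $3^{-n_1-1}$-neighbourhood of $I_\rho$. By (3.3), $y_k(p)$ eventually lies in $I'$ for each $p\in Q$. Baire's theorem, applied in $Q$, gives $k_1\ge k_0$, $n_2>n_1$ and $p^2\in Q$ such that

$$y_k(p)\in I'\quad\forall k\ge k_1\tag{3.5}$$

for all $p\in Q$ agreeing with $p^2$ up to level $n_2$.

**Forcing many visits.** Choose a word $\rho'$ of length $n_2$ with $I_{\rho'}\cap Z_{p^2}\ne\emptyset$. Take $n>n_2$ of parity $\alpha$ so large that

$$Nh^2>21,\qquad\text{where }N=2^{n-n_2},\quad h=\frac1{12n}.$$

Let $\mathcal W$ be the set of the $N$ words of length $n$ extending $\rho'$. Let $q$ agree with $p^2$ up to level $n_2$. Beyond that level, set $\nu_n=1$, set $\kappa_\sigma=1$ for the words of length $n$ outside $\mathcal W$, and set all other entries equal to zero. Then $q\in Q$. Conditions (3.4) and (3.5) hold at $q$, and continue to hold if we make some, but not all, of the $\kappa_\sigma$ with $\sigma\in\mathcal W$ positive.

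Call $\sigma\in\mathcal W$ *visited* at $p$ if $|v_{k,\sigma}(p)|>3h$ for some $k>k_1$. This is an open condition on $p$. By (3.3) and (3.4), the weak limit at $q$ has $|v_\sigma|\ge4h$ for some $\sigma\in\mathcal W$ with $\kappa_\sigma=0$. That word is therefore visited. If other words of $\mathcal W$ still have $\kappa$-value zero, replace $\kappa_\sigma$ by a positive value so small that all words found so far remain visited, and repeat. After $N$ stages we obtain a parameter $q$ at which every word of $\mathcal W$ is visited.

**An energy estimate.** Fix this $q$, and put $a_{k,\sigma}=\varepsilon_k^{-1}\nu_{|\sigma|}\omega_\sigma b_\sigma(y_{k+1})^2$. By (1.1), $v_{k+1}$ is the metric projection onto $V$ of

$$v_k-\sum_\sigma a_{k,\sigma}g_\sigma(v_{k+1})\nabla g_\sigma.$$

Projection onto a ball centred at zero does not increase the modulus of any coordinate. Hence

$$|v_{k+1,\sigma}|\le|v_{k,\sigma}|+a_{k,\sigma}|g_\sigma(v_{k+1})|.\tag{3.6}$$

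Let $k\ge k_1$ and $a_{k,\sigma}>0$. If $|\sigma|\le n_1$, then (3.5) forces $\sigma$ to be a prefix of $\rho$. If $|\sigma|>n_1$, then $\pi_\sigma=\alpha$. Define $z\in V$ by $s=\alpha$, by $z_\sigma=(\alpha-\pi_\sigma)/|\sigma|$ for prefixes of $\rho$, and by $z_\sigma=0$ otherwise. In both cases $g_\sigma(z)=0$. The projection inequality, tested with $z$, yields

$$\|v_k-z\|^2-\|v_{k+1}-z\|^2\ge\|v_{k+1}-v_k\|^2+2\sum_\sigma a_{k,\sigma}g_\sigma(v_{k+1})^2.$$

Consequently the numbers

$$E_\sigma=\sum_{k\ge k_1}\Big[(v_{k+1,\sigma}-v_{k,\sigma})^2+2a_{k,\sigma}g_\sigma(v_{k+1})^2\Big]$$

satisfy $\sum_\sigma E_\sigma\le(\operatorname{diam}V)^2=17$.

We claim that $v_{k_1,\sigma}^2+E_\sigma\ge h^2$ for every $\sigma\in\mathcal W$. We may assume $|v_{k_1,\sigma}|\le h$. Let $l+1>k_1$ be the first index with $|v_{l+1,\sigma}|>3h$.

- If $|v_{l,\sigma}|\le2h$, this one step gives $E_\sigma\ge h^2$.
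- Otherwise, (3.6) gives $\sum_{k=k_1}^{l-1}a_{k,\sigma}|g_\sigma(v_{k+1})|\ge h$. For these $k$, (3.4) gives $|g_\sigma(v_{k+1})|\ge4h-3h=h$. Hence $E_\sigma\ge2h^2$.

Summing the claim over $\mathcal W$ gives $Nh^2\le4+17$, a contradiction. □

Finally, we show that the compactness condition is the exact limit of what any method can achieve.

**Theorem 3.7** *Let $X$ be separable and reflexive. The following statements are equivalent.*

(a) *$A^*C^0$ is norm compact for every $A\in L(X,Y)$.*

(b) *For every continuous family there are continuous maps $x_k:P\to X_0$ such that $x_k(p)$ converges in norm to a solution whenever the problem for $T_p$ is solvable.*

(c) *Statement (b) holds with Borel maps and weak convergence.*

*If $X$ is a Hilbert space and (a) fails, then (c) fails for a family whose solvable members all have property (P).*

*Proof* (a)⇒(b). We run BPTM from a fixed point $x_0$, with any kernel, $\Lambda_k=\Lambda=C^0$, $\delta_k=0$ and $\eta_k=\varepsilon_k=2^{-k}$. By Theorem 3.4, it suffices to make the choices continuously in $p$.

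Fix $\varepsilon$, and let $w,w'$ be the exact proximal points for the data $(p,\mu,u)$ and $(p',\mu',u')$. Adding their inequalities (2.3) and using monotonicity gives

$$B_f(w',w)\le\big(\varepsilon^{-1}\|T_p(w)^*\mu-T_{p'}(w)^*\mu'\|+\|\nabla f(u')-\nabla f(u)\|\big)\|w'-w\|.$$

By (a), $T_p(w)^*$ is weak*-to-norm continuous on $C^0$. Together with (2.2) and (F2), this shows that $w$ depends continuously on $(p,\mu,u)$, where $C^0$ carries the weak* topology.

Suppose that the list at iteration $k$ has locally constant length and continuous entries. The infimum in (3.1) is then attained and is continuous in $p$. A weight that minimizes at $p_0$ satisfies (3.1) near $p_0$, and one of the two actions in Step (3) is permitted throughout a neighbourhood of $p_0$. Partition $P$ into finitely many clopen subsets of such neighbourhoods, and use one weight and one action on each. This completes the induction.

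(b)⇒(c) is immediate.

(c)⇒(a). Suppose that $A^*C^0$ is not norm compact. Write $X=X_1\oplus\mathbb R$ and $A_1=A|_{X_1}$. The set $W=A_1^*C^0$ is closed, bounded, convex and not norm compact. It is not $\sigma$-compact either. Otherwise, by Baire's theorem, a compact subset would have interior points relative to $W$, and so would contain a homothetic copy of $W$.

Renorm $X_1$ so that it and its dual are locally uniformly convex, and let $J:X_1^*\to X_1$ be the duality map. Let $U_j$, $j\ge1$, be open balls with centres $b_j\in W$ and radii $\rho_j\le1$ whose traces form a base of $W$. For $p\in P=\{0,1\}^{\mathbb N}$, define

$$\Psi(b)=\sum_j2^{-j}J(b-b_j),\qquad\theta_p(b)=\sum_j2^{-j}p_j\big(\rho_j-\|b-b_j\|\big)_+.$$

The map $\Psi$ is continuous, monotone and coercive, hence onto. With $\varphi=\frac12\|\cdot\|^2$ on $X_1^*$,

$$\langle\Psi b'-\Psi b,b'-b\rangle\ge\tfrac12B_\varphi(b'-b_1,b-b_1).$$

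Coercivity and total convexity therefore show that $\Psi$ has a continuous inverse $\Phi$. Since $\langle Ja-Ja',a-a'\rangle\ge(\|a\|-\|a'\|)^2$, Jensen's inequality gives

$$|\theta_p(b)-\theta_p(b')|^2\le\langle\Psi b-\Psi b',b-b'\rangle.$$

By Lemma 2.4, the map $F_p(y,s)=\big(\Phi y,\ G_0(\theta_p(\Phi y),s)\big)$ is monotone. Hence

$$T_p(x)d=\langle F_p(x),d\rangle e-A_1d_1,\qquad d=(d_1,d_2),$$

defines a continuous family on $X_0=X$. Its scalarizations are $F_p-(A_1^*\lambda,0)$. So $(y,s)$ is a solution exactly when $s\le0$ and

$$\Phi y\in Z_p:=W\setminus\bigcup_{p_j=1}U_j.$$

We claim that $\{p:Z_p\ne\emptyset\}$ is not Borel. By Hurewicz's theorem [17, Theorem 7.10], every Polish space that is not $\sigma$-compact contains a closed copy of $\mathbb N^{\mathbb N}$. Let $L$ be such a copy in $W$. Given a tree $\mathsf t$ on $\mathbb N$, put $p_j=1$ exactly when $U_j\cap L$ is empty or lies in the cylinder of some finite word not belonging to $\mathsf t$. This assignment is Borel, and $Z_p$ is the set of infinite branches of $\mathsf t$. The trees with an infinite branch do not form a Borel set [17, Theorem 27.1], which proves the claim.

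Suppose that (c) supplies Borel maps $x_k$ for this family. Weak convergence of $x_k(p)$ means boundedness together with convergence against a countable dense subset of $X^*$. It therefore holds on a Borel set, on which the limit $x(p)$ is Borel. The set of pairs $(p,x)$ such that $x$ is a solution for $T_p$ is closed. Thus the parameters for which $x(p)$ exists and is a solution form a Borel set. By (c), this set is $\{p:Z_p\ne\emptyset\}$, a contradiction.

If $X$ is a Hilbert space, write instead $X=X_1\oplus\ell^2$ with $X_1$ isometric to $X$. Transport $A$ to $X_1$, and replace $G_0$ by $G$. The same proof applies, and the solution set is now the bounded set $\Psi(Z_p)\times\{0\}$. For $d\ne0$, the function $\langle F_p(\cdot),d\rangle$ is unbounded above, so $T_p(x)d\in\operatorname{int}C$ for some $x$. Hence every solvable member has property (P). □

**Remark 3.2** Condition (a) holds for the family of Theorem 3.6. So BPTM has continuous, norm convergent iterates on that family, whereas (1.1) does not even have continuous iterates that converge weakly to solutions throughout it.

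For an infinite-dimensional ordered space, take $X=\ell^a$, $Y=\mathbb R\times\ell^b$ and $C=\{(t,y):t\ge\|y\|\}$, where $1<a,b<\infty$. If $a>b$, every operator $\ell^a\to\ell^b$ is compact by Pitt's theorem. If $a\le b$, the inclusion is not compact. Thus the statements of Theorem 3.7 hold exactly when $a>b$.

## 4 Conclusions

Under (H), a proximal-type method with adaptive weights and backtracking converges in norm for every solvable monotone hemicontinuous weak vector variational inequality in a reflexive space. If each scalarization has at most one solution, the original iteration (1.1) can be steered to do the same. In the settings of Theorems 3.6 and 3.7, neither backtracking nor compactness can be removed, even under the hypotheses of [14]. The analysis gives no rate of convergence and no bound on the length of the stored list.

## References

1. Martinet, B: Régularisation d'inéquations variationnelles par approximations successives. Rev. Fr. Inform. Rech. Opér. **4**, 154-158 (1970)
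2. Rockafellar, RT: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877-898 (1976)
3. Güler, O: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. **29**, 403-419 (1991)
4. Burachik, RS, Scheimberg, S: A proximal point method for the variational inequality problem in Banach spaces. SIAM J. Control Optim. **39**, 1633-1649 (2001)
5. Bùi, MN, Combettes, PL: Bregman forward-backward operator splitting. Set-Valued Var. Anal. **29**, 583-603 (2021)
6. Browder, FE: Existence and approximation of solutions of nonlinear variational inequalities. Proc. Natl. Acad. Sci. USA **56**, 1080-1086 (1966)
7. Solodov, MV, Svaiter, BF: Forcing strong convergence of proximal point iterations in a Hilbert space. Math. Program. **87**, 189-202 (2000)
8. Reich, S, Sabach, S: A strong convergence theorem for a proximal-type algorithm in reflexive Banach spaces. J. Nonlinear Convex Anal. **10**, 471-485 (2009)
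9. Giannessi, F: Theorems of alternative, quadratic programs and complementarity problems. In: Variational Inequalities and Complementarity Problems. Wiley, New York (1980)
10. Bonnel, H, Iusem, AN, Svaiter, BF: Proximal methods in vector optimization. SIAM J. Optim. **15**, 953-970 (2005)
11. Chen, Z: Asymptotic analysis for proximal-type methods in vector variational inequality problems. Oper. Res. Lett. **43**, 226-230 (2015)
12. Bianchi, M, Konnov, IV, Pini, R: Limit vector variational inequality problems via scalarization. J. Glob. Optim. **72** (2018)
13. Iusem, AN, Mohebbi, V: Extragradient methods for vector equilibrium problems in Banach spaces. Numer. Funct. Anal. Optim. **40** (2019)
14. Pu, LC, Wang, XY, Chen, Z: Generalized proximal-type methods for weak vector variational inequality problems in Banach spaces. Fixed Point Theory Appl. (2015)
15. Fliege, J, Svaiter, BF: Steepest descent methods for multicriteria optimization. Math. Methods Oper. Res. **51**, 479-494 (2000)
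16. Soare, RI: Recursively Enumerable Sets and Degrees. Springer, Berlin (1987)
17. Kechris, AS: Classical Descriptive Set Theory. Springer, New York (1995)
18. Kinderlehrer, D, Stampacchia, G: An Introduction to Variational Inequalities and Their Applications. Academic Press, New York (1980)
19. Deville, R, Godefroy, G, Zizler, V: Smoothness and Renormings in Banach Spaces. Longman, Harlow (1993)
20. Fischer, A: A special Newton-type optimization method. Optimization **24**, 269-284 (1992)
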